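# Graph Regularization for High Order Neural Networks: Weight-Decay Equivalence, Sample Size Lower Bounds, and Optimal Bandwidth on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph regularization has been proposed for Sigma-Pi-Sigma neural networks because a Laplacian penalty uses information that weight decay ignores. This paper determines how strongly the penalty can favor the features in a high order interaction. The $J$ samples are uniform on $\{\pm1\}^P$, with $\ln J=o(P)$. Balanced binary labels depend on a fixed number of features through interactions of lowest order $s\ge2$.

For every nonnegative distance kernel, the penalty is asymptotically weight decay once $J\ge P^{1+\epsilon}$. The remaining difference has a sharp threshold. With the bandwidth of Fan et al., some unit weight vector on the relevant features becomes cheaper than all unit vectors on the irrelevant features at $J\sim4^{2-s}\beta^{-2}P^{2s-1}$, where $\beta$ is an explicit signal strength. No nonnegative distance kernel achieves this before $J\sim4\beta^{-2}P^s/(2s\ln P)^{s-1}$. Gaussian kernels of smaller bandwidth attain this lower bound, including its constant.

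## I. Introduction

Product units let a neural network represent interactions with few hidden nodes. A Sigma-Pi-Sigma neural network (SPSNN) [2] with $s$ hidden nodes, for example, represents the parity of $s$ inputs. When these inputs lie among many irrelevant ones, the hidden weights must be directed at the right features, and a regularizer is expected to help.

Weight decay charges all directions equally. Graph regularization instead charges a direction by its variation between neighboring samples. This quadratic form underlies locality preserving projections [3]. In [4], it gives a Rademacher complexity bound no worse than that of weight decay, and in [5] it is added to backpropagation. Fan, Huang, Zurada, Peng and Li [1] combine it with the SPSNN and the entropy error. They state boundedness and convergence theorems, and they attribute improved sparsity and generalization to the graph. This raises the question of how large the advantage over weight decay is for high order targets, and how far a better graph can increase it.

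Several limitations of kernels in high dimension are known. When $J$ is proportional to $P$, smooth kernel matrices linearize [6], with related results for Laplacians in [7], [8]. With polynomially many samples, rotation-invariant kernel regression fits only low-degree polynomials [9].

The closest work is that of Liu and Ruan [10]. Their kernel screening method recovers pure interactions of order $s$ from about $P^{2(s-1)}\log P$ samples, which reflects the same signal size $P^{1-s}$ that appears below at the standard bandwidth. Theirs is a sufficient condition for a method that selects coordinates. A penalty acts on all directions, and a lower bound over all kernels must also cover discontinuous kernels and graphs whose degrees do not concentrate. To our knowledge, no such bound was known.

For uniform binary inputs, balanced labels of lowest order $s\ge2$ on a fixed number of features, and subexponential $J$, the contributions are as follows.

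(1) Let any graph be built from the inputs and then restricted to edges within classes. Randomly placed relevant features have asymptotically the same cost as the average feature.

(2) For every nonnegative distance kernel and $J\ge P^{1+\epsilon}$, the objective of [1] equals the weight-decay objective up to a factor $1+o(1)$, uniformly in the weights.

(3) A sample size lower bound for favoring the relevant features is proved for all such kernels, with the optimal constant.

(4) Exact thresholds are found for Gaussian kernels, from the bandwidth of [1] down to any fixed factor above the optimal one. Changing the bandwidth lowers the exponent of $P$ from $2s-1$ to $s$.

Section II recalls the graph and the penalty, and Section III describes the algorithm and the quantity studied. The theorems are in Section IV, followed by an example in Section V and conclusions in Section VI. The proofs are in the Appendix.

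## II. Related Work

### A. Graph Laplacian Matrix

Let $X=(x_1,\dots,x_J)\in\mathbb R^{P\times J}$ have labels $y_j\in\{\pm1\}$. Given symmetric affinities $\alpha_{ij}\ge0$ with $\alpha_{ii}=0$, follow [1, (II.4)] and put

$$w_{ij}=\alpha_{ij}1\{y_i=y_j\},\quad d_i=\sum_jw_{ij},\quad S_{ij}=\frac{w_{ij}}{\sqrt{d_id_j}},\quad L=I-S,$$

where $S_{ij}=0$ if $w_{ij}=0$. The operator norm satisfies $\|S\|\le1$, so $\sum_{i,j}S_{ij}\le J$. Three nested families of graphs are considered.

- A *label-blind affinity* is any function of $X$. Nearest-neighbor graphs are included.
- A *distance kernel* has $\alpha_{ij}=h(t_{ij})$ for $i\ne j$, where $t_{ij}=x_i\cdot x_j/P$. On the cube, $t_{ij}$ determines the distance. The deterministic function $h\ge0$ is arbitrary and may depend on $P$ and $J$.
- The *Gaussian kernel* is $\exp(-\|x_i-x_j\|^2/\sigma^2)$. On the cube, the rule [1, (II.2)] gives $\sigma^2=P$.

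### B. Graph Regularization and Weight Decay

Define

$$\Sigma=\frac{XX^T}J,\qquad A=\frac{XSX^T}J,\qquad M=\frac{XLX^T}J=\Sigma-A.$$

The penalty [1, (III.8)] charges a hidden weight vector $v$ in proportion to $v^TMv$. Weight decay is the case $M=I$.

## III. Algorithm Description

### A. The Graph-Regularized SPSNN

Let $V\in\mathbb R^{N\times P}$ have rows $W_1,\dots,W_N$, and let $g$ be the logistic function. The network outputs $g(F(x))$, where

$$F(x)=\sum_Tw_{0T}\prod_{i\in T}g(W_i\cdot x)$$

and $T$ runs over a family of subsets of $\{1,\dots,N\}$. The regularized entropy error is

$$E(W)=\sum_{j=1}^J\ln\left(1+e^{-y_jF(x_j)}\right)+\frac{\lambda J}2\operatorname{tr}(VMV^T).$$

Write $E_{\rm wd}$ for the same function with $I$ in place of $M$.

### B. The Advantage of the Relevant Features

The graph enters each online gradient step only through the term $-\eta_k\lambda VM$. This term shrinks the cheapest directions most slowly. Let $R$ be the set of relevant features and $U$ its complement, and define

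$$\Delta=\lambda_{\min}(M_{UU})-\lambda_{\min}(M_{RR}).$$

If $\Delta>0$, some hidden node reading only relevant features is cheaper than every node of equal norm reading only noise. If $\Delta<0$, some pure-noise node is cheaper than every relevant node of equal norm.

## IV. Main Results

The following assumptions are used throughout.

(A1) The samples are independent and identically distributed, $x_j$ is uniform on $\{\pm1\}^P$, and $\mathbb E[y_j\mid x_j]=f(x_j)$. Here $f$ is a fixed function of the $\kappa$ coordinates in $R$.

(A2) In the expansion $f=\sum_T\hat f(T)\chi_T$, with $\chi_T(x)=\prod_{p\in T}x_p$, the least $|T|$ with $\hat f(T)\ne0$ is $s\ge2$.

(A3) $P\to\infty$, $J\ge P-\kappa$, and $\ln J=o(P)$.

If $J<P-\kappa$, then $M_{UU}$ is singular and $\Delta\le0$ trivially. Define

$$B_{pq}=\sum_{|T|=s-1}\hat f(T\triangle\{p\})\hat f(T\triangle\{q\}),\quad\beta=\|B\|,\quad r=\sqrt{\frac{2\ln J}P},\quad\gamma=\sqrt{\frac PJ}.$$

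The matrix $B$ is positive semidefinite, nonzero, and supported on $R\times R$. Below, $\epsilon>0$ is fixed, $o_p$ refers to convergence in probability, and "w.h.p." means with probability tending to one.

**Theorem IV.1.** *Let the positions of the relevant features be uniformly random and independent of $X$. For every label-blind affinity, $M_{RR}\to I$ and $\operatorname{tr}M/P\to1$ in probability.*

**Theorem IV.2.** *For every distance kernel there is a deterministic $a=O(r)$ such that, for each $\delta>0$, w.h.p.*

$$\|M-(1-a)I\|\le(\beta+o(1))r^{s-1}+J^\delta\gamma.$$

*If $J\ge P^{1+\epsilon}$, then $\sup|E/E_{\rm wd}-1|=o_p(1)$, the supremum being over all architectures, all weights and all $\lambda\ge0$.*

**Theorem IV.3.** *For every distance kernel,*

$$\Delta\le\beta r^{s-1}-\gamma(2-\gamma)+o_p(r^{s-1}+\gamma).$$

**Theorem IV.4.** *Let $J\ge P^{1+\epsilon}$, and use the Gaussian kernel with $(2+\epsilon)/r\le\sigma^2\le P$. Put $\Theta=\beta(2/\sigma^2)^{s-1}$, and let $v$ be a unit vector minimizing $v^TMv$. Then*

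$$\Delta=\Theta-2\gamma+o_p(\Theta+\gamma),\qquad\|v_R\|^2=\left(1-\frac{\gamma^2}{\Theta^2}\right)_++o_p(1).$$

**Corollary IV.5.** *Define*

$$J_{\rm opt}=\frac{4P^s}{\beta^2(2s\ln P)^{s-1}},\qquad J_{\rm std}=\frac{4^{2-s}P^{2s-1}}{\beta^2}.$$

*(a) If $J\le(1-\epsilon)J_{\rm opt}$, every distance kernel has $\Delta<0$ w.h.p.*

*(b) If $J\ge(1+\epsilon)J_{\rm opt}$, the Gaussian kernel with $\sigma^2=(1+\epsilon')\sqrt{2P/\ln J}$ has $\Delta>0$ w.h.p., for every sufficiently small fixed $\epsilon'>0$.*

*(c) The graph of [1] has $\Delta<0$ w.h.p. if $J\le(1-\epsilon)J_{\rm std}$, and $\Delta>0$ w.h.p. if $J\ge(1+\epsilon)J_{\rm std}$.*

**Remark.** The formula for $\|v_R\|$ is a transition of Baik–Ben Arous–Péché type [11], [12]. For the graph of [1], the cheapest direction is asymptotically pure noise whenever $P^{1+\epsilon}\le J\le J_{\rm std}/4$.

The theorems concern the penalty and the objective. They do not bound the test error of a trained network, and they do not cover whitened inputs or data near a low-dimensional manifold. They make no use of the theorems of [1], whose boundedness proof uses $\sum\eta_k<\infty$ although $\sum\eta_k=\infty$ is assumed there.

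## V. An Illustrative Example

On the cube, $2g(x_p)-1=\tanh(1/2)\,x_p$. An SPSNN with $s$ hidden nodes and all $2^s$ products therefore represents an $s$-bit parity using hidden weights supported on $R$. The $P$–4–16–1 network of [1] covers $s\le4$. For parity, $B$ is the identity on $R$, so $\beta=1$. Table I evaluates Corollary IV.5; no simulations are reported.

**TABLE I. Asymptotic thresholds for parity.**

| Order | Graph of [1] | Best distance kernel |
|---|---|---|
| 2 | $P^3$ | $P^2/\ln P$ |
| 3 | $P^5/4$ | $P^3/(9\ln^2P)$ |
| 4 | $P^7/16$ | $P^4/(128\ln^3P)$ |

By comparison, exhaustive search identifies $R$ from $O(\ln P)$ samples, since each wrong parity fits all labels with probability $2^{-J}$.

## VI. Conclusion

For high order targets on the uniform cube, with $P^{1+\epsilon}\le J\le e^{o(P)}$, a kernel graph penalty is weight decay plus a vanishing correction. With the bandwidth of [1], this correction favors the relevant features only after order $P^{2s-1}$ samples. A smaller bandwidth reduces the requirement to order $P^s/(\ln P)^{s-1}$, and no nonnegative distance kernel improves even the constant. The exact threshold for general label-blind affinities remains open.

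## Appendix

Constants may depend on $f$ and $\epsilon$, but not on the kernel. Limit statements may be proved along subsequences. Let $\mathbb E_l$ denote expectation given the first $l$ samples, and put $\partial_l=\mathbb E_l-\mathbb E_{l-1}$.

Write $Y\prec u$ if $\|Y\|_{L^q}=O(J^\delta u)$ for all fixed $q\ge1$ and $\delta>0$, uniformly in sample indices. Such bounds are preserved by products, conditional expectations, and maxima of $J^{O(1)}$ terms. We use two consequences:

$$\begin{aligned}J\le P^{4s},\ Y\prec J^{-1/2}&\ \Longrightarrow\ Y=o_p(\gamma),\\ J>P^{4s},\ Y\prec\gamma&\ \Longrightarrow\ Y=o_p(P^{1-s}).\end{aligned}\tag{A.1}$$

Hoeffding's inequality gives $\Pr(|t_{12}|>ur)\le2J^{-u^2}$ and $\max_{i\ne j}|t_{ij}|\prec P^{-1/2}$. Put $H=(\Sigma-I)/\gamma$.

**Lemma A.1 (known results).**

*(a) [13, Theorems 4.4.5, 4.6.1] An $n\times m$ matrix of independent uniform signs has norm at most $C(\sqrt n+\sqrt m+u)$ with probability at least $1-2e^{-u^2}$. Also, $\|H\|$ is bounded in probability.*

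*(b) [14], [15] If $\gamma\to\gamma_0\in[0,1]$, the empirical spectral distributions of $H$ and $H_{UU}$ converge weakly in probability. The limit has a density that is continuous and positive on $(\gamma_0-2,\gamma_0+2)$ and zero elsewhere. For $\gamma_0=0$ it is the semicircle law.*

*(c) [16, Theorem I.1.1] If $\gamma\to0$, the least eigenvalues of $H$ and $H_{UU}$ tend to $-2$ in probability.*

Apply (a) to each set of $m$ columns of $X$ and take a union bound over the at most $J^m$ sets. This gives a variable $\Xi\prec1$ such that

$$\|X\operatorname{diag}(u)X^T\|\le\Xi\Big(P\max_iu_i+\sum_iu_i\Big)\tag{A.2}$$

for all $u\in\{0,1\}^J$. Integration over level sets extends (A.2) to all $u\ge0$. In particular, $\|X\|^2\prec J$.

The next lemma is a leave-one-out form of the matrix Efron–Stein inequality [17].

**Lemma A.2.** *Let $Y$ and $Y^{(l)}$ be symmetric matrix functions of the samples, of size at most $P$, with $Y^{(l)}$ not depending on sample $l$. If $\|\sum_l(Y-Y^{(l)})^2\|\prec u^2$, then $\|Y-\mathbb EY\|\prec u$.*

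*Proof.* Write $[Z]_q=(\mathbb E\operatorname{tr}|Z|^q)^{1/q}$. For $q\ge2$, symmetric $Z_l$, and any filtration, Pisier and Xu [18, Theorems 2.1, 2.3] give

$$[Y-\mathbb EY]_q\le C_q\Big[\big(\textstyle\sum_l(\partial_lY)^2\big)^{1/2}\Big]_q,\qquad\Big[\big(\sum_l(\mathbb E_lZ_l)^2\big)^{1/2}\Big]_q\le C_q\Big[\big(\sum_lZ_l^2\big)^{1/2}\Big]_q.$$

Take $Z_l=Y-Y^{(l)}$, so that $\partial_lY=\mathbb E_lZ_l-\mathbb E_{l-1}Z_l$. The last bracket is a norm of the sequence $(Z_l)$, so the triangle inequality applies. Passing to operator norms costs $P^{1/q}$, and $q$ is arbitrary. □

Let $K_j(t)$ be the mean of $z_1\cdots z_j$ when $z$ is uniform on $\{\pm1\}^n$ conditioned on having average $t$. These are the normalized Krawtchouk polynomials. Multiplying by $\sum z_i=nt$ gives $(n-j)K_{j+1}=ntK_j-jK_{j-1}$. By induction, for fixed $j\ge1$,

$$K_j(t)=t^j+O\big(n^{-1/2}(|t|+n^{-1/2})^{j-1}\big).\tag{A.3}$$

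**Lemma A.3.** *Fix $x_1,x_2$ with $|t_{12}|\le1/2$. If $\psi(x)\in[0,1]$ depends only on $(x\cdot x_1,x\cdot x_2)$, then for uniform $x$,*

$$|\mathbb Ef\psi|\le Cr^s\,\mathbb E\psi+J^{-s-3}.$$

*Proof.* Split the coordinates according to whether $x_1$ and $x_2$ agree. Both groups have size at least $P/4$. Conditioning on the two inner products amounts to conditioning on the average of $x_px_{1p}$ in each group. The groups remain independent.

By Hoeffding's inequality, both averages are $O(r)$ except with probability $J^{-s-3}$. In that case (A.3) shows that $\chi_T$ has conditional mean $O(r^{|T|})$. Hence $f$ has conditional mean $O(r^s)$. On the exceptional event use $|f\psi|\le1$. □

For a distance kernel, define the measure $\nu(\cdot)=(J-1)\mathbb E^0[S_{12};\,t_{12}\in\cdot\,]$, where $\mathbb E^0$ refers to the model with $f=0$. Its mass is at most $1$, and $\nu(|t|>ur)\le2J^{1-u^2}$. Integrating this tail over $u>1$ gives, for fixed $j$,

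$$\int|t|^jd\nu\le(1+o(1))r^j.\tag{A.4}$$

**Lemma A.4.** *For every distance kernel, $\mathbb EA_{UU}=aI$ with $a=O(r)$, and in operator norm*

$$\mathbb EA=aI+\theta B+o(r^{s-1}),\qquad\theta=\int t^{s-1}d\nu.$$

*Proof.* Permuting or negating coordinates in $U$, in all samples at once, preserves both the data law and $S$. Thus $\mathbb EA-aI$ is supported on $R\times R$ for some $a$, and entrywise estimates suffice.

Let $\Psi_c=\mathbb E[S_{12}\mid x_1,x_2,\ y_1=y_2=c]$. Then

$$\mathbb EA_{pq}=(J-1)\sum_{c=\pm1}\mathbb E\Big[\frac{(1+cf(x_1))(1+cf(x_2))}4\,\Psi_c\,x_{1p}x_{2q}\Big].\tag{A.5}$$

Suppose $w=h(t_{12})>0$. Apply $d^{-1/2}=\int_0^\infty(\pi u)^{-1/2}e^{-ud}du$ to both degrees. Independence of the other samples gives

$$\Psi_c=\int\Big(1-\tfrac12\mathbb E_x[(1+cf)\psi]\Big)^{J-2}d\mu.$$

Here $\psi(x)=1-\exp(-u_1h(x\cdot x_1/P)-u_2h(x\cdot x_2/P))$, and

$$d\mu=\frac{w\,e^{-w(u_1+u_2)}}{\pi\sqrt{u_1u_2}}\,du_1du_2$$

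is a probability measure on $(0,\infty)^2$.

Put $\Phi_m=\int(1-\mathbb E_x\psi/m)^{J-2}d\mu$, with $\Phi_m=0$ if $w=0$. This is the analogue of $\Psi_c$ for $m$ equally likely labels independent of the inputs. It therefore depends only on $t_{12}$, and $\sum S_{ij}\le J$ gives $(J-1)\mathbb E\Phi_m\le m$.

For $u\in[0,1]$ and $|e|\le\delta u$ with $\delta\le1/4$, the mean value theorem gives

$$\Big|\big(1-\tfrac{u+e}2\big)^k-\big(1-\tfrac u2\big)^k\Big|\le\delta ku\big(1-\tfrac{3u}8\big)^k\le\delta ku\,e^{-ku/8}\big(1-\tfrac u4\big)^k\le3\delta\big(1-\tfrac u4\big)^k.$$

Take $k=J-2$ and use Lemma A.3. Its additive error changes the power by at most $J^{-s-2}$. Thus

$$|\Psi_c-\Phi_2|\le Cr^s\Phi_4+J^{-s-2}\qquad\text{when }|t_{12}|\le1/2.$$

The complementary event has probability at most $2e^{-P/8}\le J^{-s-2}$. So replacing $\Psi_c$ by $\Phi_2$ in (A.5) costs $O(r^s)$.

Finally, $\mathbb E[\chi_T(x_1)\chi_{T'}(x_2)\mid t_{12}=t]=1\{T=T'\}K_{|T|}(t)$. Therefore

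$$\mathbb EA_{pq}=I_{pq}\int t\,d\nu+\sum_T\hat f(T\triangle\{p\})\hat f(T\triangle\{q\})\int K_{|T|}d\nu+O(r^s).$$

At most $2^\kappa$ terms are nonzero, and all have $s-1\le|T|\le\kappa+1$. Now apply (A.3) and (A.4). □

Let $S^{(l)}$ be the normalized adjacency matrix recomputed without sample $l$, padded with zeros. Put $\Gamma_l=S-S^{(l)}$ and $A^{(l)}=XS^{(l)}X^T/J$. Write $S_l$ for column $l$ of $S$.

**Lemma A.5.** *For every distance kernel there is a symmetric random matrix $b$, with $b_{ij}\ge S_{ij}$ and largest row sum $\Lambda\prec1$, such that*

$$\Gamma_l=e_lS_l^T+S_le_l^T-Q_l,\qquad0\le(Q_l)_{ij}\le b_{ij}(b_{il}+b_{jl}).$$

*Consequently,*

$$\max_l\sum_{i,j}|(\Gamma_l)_{ij}|\prec1,\qquad\max_i\sum_{l,j}|(\Gamma_l)_{ij}|\prec1.\tag{A.6}$$

*Proof.* Put $\ell=\ln^2J$. If $J\Pr(h(t_{12})>0)\le\ell$, take $b_{ij}=1\{w_{ij}>0\}$. Otherwise take $b_{ij}=\min(1,w_{ij}/w_*)$, with any $w_*>0$ satisfying

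$$\ell/2\le J\,\mathbb E\min(1,h(t_{12})/w_*)\le\ell.\tag{A.7}$$

Given sample $i$, row $i$ consists of independent variables in $[0,1]$. Their sum has mean at most $\ell$. In the second case its mean is at least $\ell/5$, by Lemma A.3.

By Chernoff's inequality, outside an event of probability $2Je^{-c\ell}$, all row sums are at most $2\ell$, and in the second case at least $2$. In the second case every degree is then at least $w_*$, even after one sample is deleted. So in both cases $w_{ij}/d_i$, $S_{ij}$ and $S^{(l)}_{ij}$ are at most $b_{ij}$. On the exceptional event reset all $b_{ij}$ to $1$. The inequalities then always hold, and $\Lambda\prec1$.

For $i,j\ne l$ with $w_{ij}>0$,

$$(Q_l)_{ij}=S^{(l)}_{ij}\Big(1-\sqrt{(1-w_{il}/d_i)(1-w_{jl}/d_j)}\Big)\le b_{ij}(b_{il}+b_{jl}).$$

All other entries of $Q_l$ vanish. Both sums in (A.6) are at most $2\Lambda+2\Lambda^2$. □

**Lemma A.6.** *Let $A'=XS^2X^T/J$. For every distance kernel,*

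$$\|A-\mathbb EA\|\prec\gamma,\qquad\|A'-\mathbb EA'\|\prec\gamma,\qquad\|A_{RR}-\mathbb EA_{RR}\|\prec J^{-1/2}.$$

*Proof.* The norm of a symmetric matrix is at most its largest absolute row sum. By (A.6), a symmetric $Z$ with $\max|Z_{ij}|\prec u$ therefore satisfies

$$\Big\|\sum_l\Gamma_lZ\Gamma_l\Big\|\prec u.\tag{A.8}$$

Taking $Z=X^TX$ shows that

$$\sum_l(A-A^{(l)})^2=J^{-2}X\Big(\sum_l\Gamma_lX^TX\Gamma_l\Big)X^T\tag{A.9}$$

has norm $\prec P/J$. Lemma A.2 gives the first bound. Keeping only the $\kappa$ rows in $R$ gives the third.

For the second, $S^2-(S^{(l)})^2=\Gamma_lS+S^{(l)}\Gamma_l$ is bounded entrywise by $|\Gamma_l|b+b|\Gamma_l|$, with entrywise absolute values. It also satisfies (A.6), so the same argument applies. □

### Proof of Theorem IV.1

Fix $m\ge8$. By Hoeffding's inequality and $\ln J=o(P)$, w.h.p. the following holds uniformly over all sets of $k\le4m+4$ samples: each sign pattern occurs in a fraction $2^{-k}(1+o(1))$ of the coordinates. Then $\max_{i\ne j}|t_{ij}|=o(1)$, so $\operatorname{tr}A/P=o(1)$. Since $\operatorname{tr}\Sigma=P$ and $\Sigma_{RR}\to I$ in probability, it remains to prove $A_{RR}\to0$.

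Condition on such an $X$. For any $4m+4$ samples, the law of their relevant coordinates and labels is pointwise within a factor $1+o(1)$ of the independent law (A1). Under that independent law, $y_j$ is uniform and $\mathbb E[x_{jp}\mid y_j]=0$.

Let $\mathcal H_i$ contain the $m$ indices $j\ne i$ with largest $\alpha_{ij}$. Let $\mu_i$ be the least of these affinities, and $T_i$ the sum of the remaining ones. Put

$$\tilde d_i=\sum_{j\in\mathcal H_i}w_{ij}+T_i/2.$$

Then $d_i-\tilde d_i=\frac12y_i\sum_{j\notin\mathcal H_i}\alpha_{ij}y_j$. Hence $|d_i-\tilde d_i|\le\tilde d_i$ and

$$\mathbb E(d_i-\tilde d_i)^2\le\tfrac14\big(\mu_iT_i+o(1)T_i^2\big).$$

By Chebyshev's inequality, at least $m/4$ members of $\mathcal H_i$ have label $y_i$, except with probability $4/m+o(1)$. When they do, $\tilde d_i^2\ge(m\mu_iT_i+T_i^2)/4$. So $c_i=(d_i/\tilde d_i)^{1/2}$, with $0/0=1$, satisfies $c_i\le\sqrt2$ and $\mathbb E(c_i-1)^2\le5/m+o(1)$.

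Set $\tilde S_{ij}=c_ic_jS_{ij}$ and $\tilde A=X\tilde SX^T/J$. Since $\|S\|\le1$, we have $\|\tilde S\|\le2$ and, for $p,q\in R$,

$$\mathbb E(A_{pq}-\tilde A_{pq})^2\le\frac6J\sum_i\mathbb E(c_i-1)^2\le\frac{30}m+o(1).$$

The entry $\tilde S_{ij}=w_{ij}/(\tilde d_i\tilde d_j)^{1/2}$ depends only on the labels in $\{i,j\}\cup\mathcal H_i\cup\mathcal H_j$. Expand $\mathbb E\tilde A_{pq}^2$ over pairs of edges $ij$ and $i'j'$. If the edges differ, one index occurs only once, so the term has mean zero under the independent law. Its actual mean is therefore $o(1)J^{-2}\mathbb E\tilde S_{ij}\tilde S_{i'j'}$, and these terms sum to $o(1)$. Coinciding edges contribute at most $2\mathbb E\|\tilde S\|_F^2/J^2\le8/J$.

Let $P\to\infty$ and then $m\to\infty$. □

### Proof of Theorem IV.2

Since $M=I+\gamma H-A$, the norm bound follows from (A.4) and Lemmas A.1(a), A.4 and A.6. If $J\ge P^{1+\epsilon}$, a small $\delta$ gives $\|M-I\|=o_p(1)$. The entropy error is positive, so $|E-E_{\rm wd}|\le\|M-I\|E_{\rm wd}$. □

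### Proof of Theorem IV.3

If $J>P^{4s}$, then (A.1) gives $M=(1-a)I-\theta B+o_p(r^{s-1})$ and $\gamma=o(r^{s-1})$, which suffices by (A.4). Assume now that $J\le P^{4s}$ and $\gamma\to\gamma_0$. By Lemmas A.4 and A.6, (A.4), and $\|\Sigma_{RR}-I\|\prec J^{-1/2}$,

$$\lambda_{\min}(M_{RR})\ge1-a-\beta r^{s-1}-o_p(r^{s-1}+\gamma).\tag{A.10}$$

It remains to show that the graph cannot cancel the sampling noise in $\Sigma_{UU}$. For the rest of this proof, restrict the vectors $x_j$ and the matrices $H,A,A^{(l)}$ to $U$. Let $\tau$ be the normalized trace.

Fix $z=u+\mathrm i\eta$ with $\eta>0$. Put $G=(H-z)^{-1}$, and let $G^{(l)}$ be the resolvent of $H-x_lx_l^T/(\gamma J)$. Two uses of the resolvent identity give

$$G-G^{(l)}=-\frac{\zeta_l}{\gamma J}G^{(l)}x_lx_l^TG^{(l)},\qquad\zeta_l=1-\frac{x_l^TGx_l}{\gamma J}=O(1).\tag{A.11}$$

We claim that

$$\phi:=\tau\big((A-aI)G\big)\prec J^{-1/2}.\tag{A.12}$$

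Replacing $A,G$ by $A^{(l)},G^{(l)}$ changes $\phi$ by

$$\tau\big((A-A^{(l)})G^{(l)}\big)+\tau\big((A-aI)(G-G^{(l)})\big).$$

The first term is $\prec1/J$ by (A.6). The second is $\prec1/J$ by (A.11) and $\|A-aI\|\prec\gamma$. Lemma A.2, applied to real and imaginary parts, gives $\phi-\mathbb E\phi\prec J^{-1/2}$.

For the mean, use $\mathbb EA=aI$ and $G-\mathbb EG=\sum_l\partial_lG$. Each $\partial_lG$ averages to zero over sample $l$, and $\Gamma_l$ has zero diagonal. Hence

$$\mathbb E\phi=\sum_l\mathbb E\tau\big((A-A^{(l)})\partial_lG\big)=\frac1{|U|J}\sum_l\sum_{i\ne j}\mathbb E\big[(\Gamma_l)_{ij}\,x_j^T(\partial_lG)x_i\big].$$

One of $i,j$ differs from $l$, say $i$. Write $\partial_lG=(\mathbb E_l-\mathbb E_{l-1})(G-G^{(l)})$, and represent each conditional expectation by averaging over fresh copies of the unconditioned samples. By (A.11), each is an average of matrices

$$O(1)(\gamma J)^{-1}\tilde G\tilde x\tilde x^T\tilde G,$$

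where $\|\tilde G\|\le1/\eta$ and $\tilde x$ is a uniform sign vector independent of $(\tilde G,x_i)$. Khintchine's inequality gives $\tilde x^T\tilde Gx_i\prec\sqrt P$, while $x_j^T\tilde G\tilde x=O(P)$. Therefore $x_j^T(\partial_lG)x_i\prec P/\sqrt J$. With (A.6), this proves (A.12).

Now $M_{UU}=(1-a)I+\gamma H-(A-aI)$. Testing against the positive definite matrix $\operatorname{Im}G$ gives

$$\lambda_{\min}(M_{UU})\le1-a+\frac{\gamma\,\tau(H\operatorname{Im}G)-\operatorname{Im}\phi}{\tau(\operatorname{Im}G)}.$$

Here $\phi=o_p(\gamma)$ by (A.1). Choose $u\in(\gamma_0-2,\gamma_0+2)$. By Lemma A.1(b), the denominator has a positive limit. The ratio $\tau(H\operatorname{Im}G)/\tau(\operatorname{Im}G)$ has a limit that tends to $u$ as $\eta\downarrow0$, because the Poisson kernel concentrates at $u$. Letting $u\downarrow\gamma_0-2$ yields

$$\lambda_{\min}(M_{UU})\le1-a-\gamma(2-\gamma)+o_p(\gamma).$$

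Subtract (A.10). □

### Proof of Theorem IV.4

Scaling the kernel does not change $S$. We may therefore take

$$h=\prod_p(1+\rho x_{1p}x_{2p}),\qquad\rho=\tanh(2/\sigma^2)\sim2/\sigma^2.$$

This is the kernel of the noise operator [19], which multiplies $\chi_T$ by $\rho^{|T|}$. For some fixed $\epsilon_1\in(0,1/2)$ we have $1/P\le\rho\le(1-2\epsilon_1)r$.

*Step 1: the degrees.* Under the tilted law with density $h$, the products $x_{1p}x_{2p}$ are independent with mean $\rho$. So the event $t_{12}>(1-\epsilon_1)r$ has tilted probability at most $J^{-\epsilon_1^2}$.

The function $h(t)$ increases in $t$, and maximizing over $\rho$ gives $\ln h(t)\le P(t^2/2+O(t^4))$. Thus $h\le J^{1-\epsilon_1}$ outside that event. Consequently,

$$\omega:=\frac1J+\mathbb E[h\min(1,h/J)]\le\min\Big(3J^{-\epsilon_1^2},\ \frac{2(1+\rho^2)^P}J\Big).\tag{A.13}$$

Condition on sample 1. The sums $\frac2J\sum_jw_{1j}$ and $\frac2J\sum_jw_{1j}x_{jp}$ have means $1+O(\rho^s+1/J)$ and $O(\rho)$, respectively. Each has mean absolute deviation $O(\sqrt\omega)$: use the variance for the part with $h\le J$ and the first moment for the rest. The same holds with one summand omitted.

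Put $\epsilon_*=\rho^s+\sqrt\omega$. The inequality $\sqrt{d_1d_2}\le(d_1+d_2)/2$ gives

$$J\,\mathbb E\Big(\frac{2w_{12}}J-S_{12}\Big)_+\le2\,\mathbb E\Big[w_{12}\min\Big(1,\Big|\frac{d_1+d_2}J-1\Big|\Big)\Big]=O(\epsilon_*).$$

For the last bound, condition on samples 1 and 2 and separate $w_{12}$ from both degrees. Also $J\mathbb ES_{12}\le J/(J-1)$ and $2\mathbb Ew_{12}=1+O(\rho^s)$. Together these give

$$J\,\mathbb E|S_{12}-2w_{12}/J|=O(\epsilon_*).\tag{A.14}$$

This argument also applies when $f=0$.

*Step 2: the mean.* If $\rho=o(r)$, then $\omega\le J^{-1+o(1)}$. By (A.14),

$$\mathbb EA_{pq}=2\mathbb E[w_{12}x_{1p}x_{2q}]+O(\epsilon_*)=\rho I_{pq}+\rho^{s-1}B_{pq}+O(\epsilon_*).$$

Suppose instead that $\rho/r$ has a positive limit. By (A.14) for $f=0$, the measure $\nu$ is within $o(1)$ in total variation of the tilted law of $t_{12}$. Under that law, $t_{12}/\rho\to1$ in probability. By (A.4), powers of $t/r$ are uniformly integrable under $\nu$, so $\theta\sim\rho^{s-1}$.

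In both cases, (A.1) and Lemma A.4, with the block structure in its proof, give

$$\mathbb EA=aI+\rho^{s-1}B+o(\rho^{s-1}+\gamma).$$

*Step 3: the fluctuation.* We show that $\|A-\mathbb EA\|=o_p(\rho^{s-1}+\gamma)$. For $J>P^{4s}$ this follows from (A.1) and Lemma A.6. Otherwise $\gamma$, $\rho$, $\omega$ and $P^{-1}$ are all $O(J^{-c})$, where $c>0$ may decrease from line to line.

By Step 1, $w_*=J/\ell$ satisfies (A.7). Before $b$ is reset on the exceptional event, $\|b\|_F^2$ has mean at most $J\ell^2\omega$, and deleting a sample changes it by at most $2\Lambda$. Lemma A.2 gives $\|b\|_F^2\prec J^{1-c}$, and the reset preserves this bound.

The sum $\sum_jS_{1j}x_{jp}$ has absolute value at most $\Lambda$. By Step 1 its first absolute moment is $O(\rho+\sqrt\omega)$. Its second moment, which equals $\mathbb EA'_{pp}$, is therefore $O(J^{-c})$. The matrix $\mathbb EA'$ is positive semidefinite and, by symmetry, diagonal outside its $R\times R$ block. Lemma A.6 now gives $\|A'\|\prec J^{-c}$.

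In (A.9), write $X^TX=P(I+\Omega)$, where $\max|\Omega_{ij}|\prec P^{-1/2}$. By (A.8), the term with $\Omega$ has norm $\prec\gamma^2P^{-1/2}$. For the other term, Lemma A.5 gives, in the positive semidefinite order,

$$\sum_l\Gamma_l^2\le3S^2+3\sum_l\big(\|S_l\|^2e_le_l^T+Q_l^2\big).$$

The last sum is symmetric with nonnegative entries. It is thus at most $\operatorname{diag}(u)$, where $u$ is its vector of row sums. Lemma A.5 gives $\max u_i\prec1$ and $(Q_l\mathbf1)_i\le\Lambda b_{il}+(b^2)_{il}$. Since $\|b\|\le\Lambda$,

$$\sum_iu_i=\|S\|_F^2+\sum_l\|Q_l\mathbf1\|^2\le(1+4\Lambda^2)\|b\|_F^2\prec J^{1-c}.$$

By (A.2) and the bound on $A'$, the norm of (A.9) is $\prec\gamma^2J^{-c}$. Lemma A.2 gives $\|A-\mathbb EA\|=o_p(\gamma)$. We conclude that

$$M=(1-a)I+\gamma H-\rho^{s-1}B+o_p(\rho^{s-1}+\gamma).\tag{A.15}$$

The formula for $\Delta$ follows from $H_{RR}\to0$ and Lemma A.1(c).

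*Step 4: the cheapest direction.* This is the standard finite-rank argument [12]. Assume $\rho^{s-1}/\gamma\to\vartheta\in[0,\infty]$. If $\vartheta=\infty$, then (A.15) forces $v^TBv\to\beta$, so $\|v_R\|\to1$.

Let $\vartheta<\infty$, so that $J=O(P^{2s-1})$. For nonreal $z$, the full resolvent $G=(H-z)^{-1}$ has scalar mean by symmetry. By (A.11), Khintchine's inequality and Lemma A.2, $G_{pq}-\mathbb EG_{pq}\prec P^{-1/2}$. So the spectral measure of $H$ at each fixed unit vector supported on $R$ tends to the semicircle law. With Lemma A.1(c), this gives

$$\big((H+(t+1/t)I)^{-1}\big)_{RR}\to I/t\qquad(t>1).$$

Let $K$ be a fixed positive semidefinite matrix supported on $R$. W.h.p., $H-K+(t+1/t)I$ is positive definite exactly when $\|K^{1/2}(H+(t+1/t)I)^{-1}K^{1/2}\|<1$. Also $\lambda_{\min}(H-K)\le\lambda_{\min}(H)$. Hence

$$\lambda_{\min}(H-K)\to-\varphi(\|K\|),\qquad\varphi(t)=\begin{cases}2,&t\le1,\\t+1/t,&t>1.\end{cases}$$

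By (A.15), $v^T(H-\vartheta B)v\to-\varphi(\vartheta\beta)$. Let $I_R$ be the coordinate projection onto $R$. Test $v$ with $K=\vartheta B+\eta I_R$ and, if $\vartheta>0$, with $K=(\vartheta-\eta/\beta)B$ for small $\eta>0$. Since $v^TBv\le\beta\|v_R\|^2$,

$$\frac{\varphi(\vartheta\beta)-\varphi(\vartheta\beta-\eta)}\eta-o_p(1)\le\|v_R\|^2\le\frac{\varphi(\vartheta\beta+\eta)-\varphi(\vartheta\beta)}\eta+o_p(1).$$

The lower bound is trivial if $\vartheta=0$. Let $\eta\downarrow0$ and use $\varphi'(t)=(1-t^{-2})_+$. □

### Proof of Corollary IV.5

The quantity $(\beta r^{s-1}/2\gamma)^2=\beta^2J(2\ln J)^{s-1}/(4P^s)$ increases with $J$, and it tends to $c$ at $J=cJ_{\rm opt}$ for fixed $c>0$. Theorem IV.3 therefore gives (a) when $\gamma\to0$. If $\gamma$ stays away from zero, then $r\to0$ and the same theorem again gives (a).

Theorem IV.4 gives (b), because there $\Theta=\beta r^{s-1}/(1+\epsilon')^{s-1}$.

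For $\sigma^2=P$ we have $(\Theta/2\gamma)^2=J/J_{\rm std}$. So (c) follows from Theorem IV.4 when $J\ge P^{3/2}$, and from (a) otherwise. □
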